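# Sharp size bounds for the CUSUM test of change in mean under heteroskedastic symmetric errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often the Lagrange multiplier (CUSUM) test for a change in mean can reject a true null when the heteroskedasticity is arbitrary. Let $Q(c)$ be the probability that a Brownian motion leaves $[-c,c]$ by time 1. Suppose that the errors are sign-symmetric and that the critical value $c$ exceeds an absolute constant, which we do not compute. We prove that the rejection probability is below $Q(c)$ for every sample size $n$, and that its supremum falls short of $Q(c)$ by a term of exact order $n^{-1/2}$. Gaussian errors with a single variance break approach the bound. We also give explicit bounds at the usual levels. For independent Gaussian errors, the smallest 5% critical value valid for all sample sizes and variances lies between 2.241 and 2.246, while the Brownian bridge value 1.359 can give a size of 34.8%.

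*AMS classification codes:* 62G10, 62M10, 60E15, 60G50

## 1. Introduction

Tests for a change in mean are usually calibrated by a Brownian bridge. Boutahar (2011) showed that this calibration remains asymptotically correct for independent Gaussian errors whose variances form a fixed bounded sequence with a positive Cesàro limit. When the variance is a function of $t/n$, the limit involves a time-changed Brownian motion instead. Zhou (2013), Górecki et al. (2016) and Pešta and Wendler (2018) obtain data-dependent critical values for this case, and Heinrichs and Mies (2026) construct a different statistic with a pivotal limit. These guarantees are asymptotic.

Finite sample results are available for a known mean. Efron (1969) reduced Student's test under symmetry to sums of random signs. Pinelis (2012) and Bentkus and Dzindzalieta (2015) compared the tails of such sums with the normal tail. Bakirov and Székely (2006) found the size of Student's test under arbitrary Gaussian variances. For the self-normalized maximum of partial sums, Fan (2016) gives exponential bounds and Liu et al. (2026) give moderate deviation approximations. With an unknown mean, Ibragimov and Müller (2016) treat two given groups, and Walther (2021) gives tail bounds for empirically centered sums. We know of no sharp size bound under heteroskedasticity when both the mean and the break date are unknown.

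We observe $y_t=\mu_t+u_t$ for $1\le t\le n$, with $n\ge2$, and test $H_0:\mu_1=\dots=\mu_n$. We consider two classes of errors.

- **(G)** $u_t=\sigma_t\varepsilon_t$, where the $\varepsilon_t$ are independent $N(0,1)$ and the $\sigma_t>0$ are arbitrary constants, which may depend on $n$.
- **(S)** The law of $(u_1,\dots,u_n)$ is unchanged when the signs of any set of coordinates are reversed.

Class (G) is Boutahar's model. Class (S) contains (G) and needs no moments. It includes all independent symmetric errors and the standard GARCH models with symmetric innovations.

With $\widehat\mu=n^{-1}\sum y_t$ and $\widehat\sigma^2=n^{-1}\sum(y_t-\widehat\mu)^2$, Boutahar's statistic is
$$\mathcal B_n=\frac1{\sqrt n\,\widehat\sigma}\max_{1\le k\le n}\Big|\sum_{t=1}^k(y_t-\widehat\mu)\Big|,$$
and we set $\mathcal B_n=0$ if $\widehat\sigma=0$. Let $\alpha_n^G(c)$ and $\alpha_n^S(c)$ be the suprema of $P(\mathcal B_n>c)$ under $H_0$ over the two classes. Write $\phi$ and $\bar\Phi$ for the standard normal density and tail, and $W$ for standard Brownian motion. Put
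$$Q(c)=P\Big(\sup_{0\le s\le1}|W(s)|>c\Big)=4\sum_{j\ge0}(-1)^j\,\bar\Phi((2j+1)c).$$
The corresponding tail for the Brownian bridge is denoted by $Q_0(c)$.

## 2. Worst-case distribution of $\mathcal B_n$ under the null

**Theorem 1.** *There is an absolute constant $c_0$ such that, for all $c\ge c_0$ and $n\ge2$,*
$$Q(c)-\frac{C(c)}{\sqrt n}\le\alpha_n^S(c)\le Q(c)-\frac{e^{-c^2}}{\sqrt n},\tag{1}$$
*where $C(c)$ depends only on $c$. Moreover, for $c\ge c_0$,*
$$\sup_n\alpha_n^G(c)=\sup_n\alpha_n^S(c)=Q(c).\tag{2}$$

Thus, at sufficiently small levels, the quantile of $\sup|W|$ is the smallest critical value that is valid for all $n$. It is the same for Gaussian errors as for the whole class (S).

**Remark 1.** A threshold is necessary in (1). If the errors are six random signs followed by zeros, then $\mathcal B_n\ge(1-6/n)\sqrt6$ with probability at least $1/32$, whereas $Q(\sqrt6)<0.029$. Hence $c_0\ge\sqrt6$. Our proof gives a far larger value, so Section 4 treats the usual levels separately.

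For Gaussian errors with no dominant variance, the bound holds asymptotically at every $c$.

**Theorem 2.** *Assume $H_0$ and (G), and let $c>0$.*

*(i) If $\max_t\sigma_t^2/\sum_t\sigma_t^2\to0$, then*
$$Q_0(c)\le\liminf_nP(\mathcal B_n>c)\le\limsup_nP(\mathcal B_n>c)\le Q(c).$$

*(ii) If $\sigma_t=1$ for $t\le\lambda n$ and $\sigma_t=\lambda$ afterwards, then $\liminf_nP(\mathcal B_n>c)\to Q(c)$ as $\lambda\downarrow0$.*

**Remark 2.** The remark after Theorem 1 of Boutahar (2011) applies the bridge limit to step and smooth transition variances. The proof there needs $n^{-1}\sum_{t\le ns}\sigma_t^2$ to have a limit linear in $s$. This follows from the Cesàro condition for a fixed sequence, but not for variances that change with $n$. Part (ii) shows that the extension fails. Part (i) is consistent with the overrejection in that paper's Table 1.

All proofs are collected in the Appendix.

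## 3. Consistency of $\mathcal B_n$

Raising the critical value does not affect consistency. The following simple complement shows how far the variance assumptions in Theorems 2 and 3 of Boutahar (2011) can be weakened. It covers both abrupt and smooth changes.

**Theorem 3.** *Assume (G) and $\mu_t=f(t/n)$, where $f$ is Riemann integrable and not almost everywhere constant. Then $\mathcal B_n\to\infty$ in probability if and only if $\sum_{t\le n}\sigma_t^2=o(n^2)$.*

## 4. Finite sample critical values

**Theorem 4.** *For every $n\ge2$,*
$$\alpha_n^G(c)\le4\bar\Phi(c)+48\bar\Phi(1.9c)\qquad(c\ge\sqrt3),\tag{3}$$
$$\alpha_n^S(c)\le3.18\,\{4\bar\Phi(c)+48\bar\Phi(1.64c)\}\qquad(c>0).\tag{4}$$

By conditioning, (3) also holds for random $(\sigma_t)$ independent of $(\varepsilon_t)$. This covers independent Student and symmetric stable errors.

**Table 1.** Sizes and critical values

| Nominal level | 10% | 5% | 1% |
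|---|---|---|---|
| Bridge critical value in Boutahar (2011) | 1.225 | 1.359 | 1.628 |
| Supremum of its limiting size in Theorem 2 | 44.1% | 34.8% | 20.7% |
| No smaller value is valid for all $n$ under (G) | 1.959 | 2.241 | 2.807 |
| Valid for all $n$ under (G) | 1.980 | 2.246 | 2.808 |
| Valid for all $n$ under (S) | 2.44 | 2.67 | 3.17 |

*Note:* The last four rows are evaluations of $Q$, (3) and (4). No simulation is involved.

The best Gaussian critical value is therefore known to within 0.005 at the 5% level and 0.001 at the 1% level. We have not proved that it equals the quantile of $\sup|W|$ at these levels.

## Appendix. Proofs

Below, $C$ denotes positive absolute constants that may change from line to line. Put
$$S_k=\sum_{t\le k}u_t,\quad R_k=S_n-S_k,\quad g_k=\frac kn,\quad X_k=(1-g_k)S_k-g_kR_k,$$
and let $V^2=\sum u_t^2$ and $D^2=n\widehat\sigma^2$. Under $H_0$ we have $D^2=V^2-S_n^2/n$ and $\mathcal B_n=\max_k|X_k|/D$.

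Call the errors *normalized* if $u_t=d_t\delta_t$, where the $\delta_t$ are independent uniform signs and the constants $d_t\ge0$ satisfy $\sum d_t^2=1$. As in Efron (1969), class (S) reduces to this case by conditioning on $(|u_t|)$ and dividing by $V$. The case $V=0$ is trivial.

We often use Hoeffding's maximal inequality: a weighted sign walk of variance at most $r$ reaches $a>0$ with probability at most $e^{-a^2/(2r)}$. Such exponentials are read as zero when $r=0$.

**Lemma A1.** *Assume $H_0$ with normalized errors.*

*(i) If $|X_k|>cD$, then $n>4c^2$ and*
$$(1-g_k)S_k^2+g_kR_k^2>c^2.\tag{5}$$

*(ii) For $a>0$, an integer $N\ge1$ and $b>2a/N$,*
$$P\big(|S_n|\le a,\ \max_k|2S_k-S_n|>b\big)\le N\,P(|S_n|>b-2a/N).$$

*(iii) If $n>4c^2$, then*
$$P(\mathcal B_n>c)\le2P(|S_n|>c)+24P\big(|S_n|>1.9c\sqrt{1-c^2/n}\big).$$

**Proof.** (i) Cauchy–Schwarz gives $X_k^2\le ng_k(1-g_k)D^2$, so $g_k(1-g_k)>c^2/n$. The left side of (5) equals $X_k^2+g_k(1-g_k)S_n^2$, which exceeds $c^2D^2+c^2S_n^2/n=c^2$.

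(ii) Cover $[-a,a]$ by $N$ intervals $[z,z+2a/N]$. If $S_n$ lies in one of them and $2S_k-S_n>b$, the walk exceeds $(b+z)/2$. Reversing the signs after its first passage over this level gives an endpoint above $b-2a/N$. Sum over the intervals and over the two signs of $2S_k-S_n$.

(iii) Let $E$ be the event that $|S_k|>c$ for some $k\le n/2$, or $|R_k|>c$ for some $k>n/2$. If the first condition holds, reverse $\delta_1,\dots,\delta_k$ for the first such $k$. Otherwise reverse $\delta_{k+1},\dots,\delta_n$ for the last $k$ satisfying the second condition. This is an involution of $E$ that changes $S_n$ by more than $2c$. Therefore
$$P(E\cup\{|S_n|>c\})\le2P(|S_n|>c).$$

Suppose that $|X_k|>cD$ outside this union. By (5), exactly one of $|S_k|,|R_k|$ exceeds $c$, and its weight in $X_k$ is at most $1/2$. Also $S_kR_k\le0$, because $|S_n|\le c$. Hence
$$|2S_k-S_n|=|S_k|+|R_k|\ge2|X_k|>2c\sqrt{1-c^2/n}.$$
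Apply (ii) with $a=c$ and $N=24$, noting that $1/12<0.1\sqrt{3/4}$. ∎

Theorem 1 needs an exit inequality with a margin proportional to the overshoot. This margin will absorb part of the effect of estimating the mean. Let
$$U_k=\sum_{t\le k}e_t\delta_t,\qquad e_t\ge0,\qquad\sum e_t^2=1,\qquad\kappa=\sum e_t^4,\qquad r_k=\sum_{t>k}e_t^2.$$
Define $J(z)=\sum_t\{z^2e_t^2/2-\log\cosh(ze_t)\}$. Since $a^2/2-\log\cosh a\asymp a^4/(1+a^2)$ and $e_t^2\le\sqrt\kappa$,
$$\frac{z^4\kappa}{C(1+z^2\sqrt\kappa)}\le J(z)\le Cz^4\kappa.\tag{6}$$

We first smooth $U_n$. The argument combines the exponential tilt used by Pinelis (2012) with Esseen's Fourier smoothing. For errors of order $\kappa$ in sums of this kind, compare Klartag and Sodin (2012).

Put $h=\kappa^{1/2}$, $\beta=\kappa^{1/3}$ and $K(v)=\int_{v-1}^{v+1}(\sin s/s)^4ds$. Then $K(v)\asymp(1+|v|)^{-4}$, and the Fourier transform of $K$ vanishes outside $[-4,4]$. Fix an even smooth $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$.

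Let $\eta$ be independent of the signs, with density $p(v)$ proportional to $K(v/(16h))\chi(v/\beta)$. The normalizing integral is of order $h$. Thus $|\eta|\le\beta\le1$, $E\eta^2\le C\kappa$, and
$$\frac{1_{\{|v|\le\beta/2\}}}{Ch(1+|v|/h)^4}\le p(v)\le\frac C{h(1+|v|/h)^4}.\tag{7}$$

**Lemma A2.** *For $1\le z\le\kappa^{-1/3}$,*
$$\big|e^{J(z)}P(U_n+\eta>z)-\bar\Phi(z)\big|\le Cz^3\kappa\,\bar\Phi(z).$$

**Proof.** Let $Z\sim N(0,1)$ be independent of $\eta$. With $w=z+i\theta$, set
$$\varphi_t=\frac{\cosh(we_t)}{\cosh(ze_t)}=\cos(\theta e_t)+i\tanh(ze_t)\sin(\theta e_t),\qquad\psi_t=e^{(w^2-z^2)e_t^2/2}.$$
Both have modulus at most 1. Laplace inversion gives
$$\big|e^{J(z)}P(U_n+\eta>z)-P(Z+\eta>z)\big|\le e^{-z^2/2}\int\frac{|Ee^{w\eta}|}{|w|}\Big|\prod\varphi_t-\prod\psi_t\Big|\,d\theta.\tag{8}$$

The transform of $K(v/(16h))$ is supported in $|\theta|\le1/(4h)$ and has $L^1$ norm at most $C$. Since $z\beta\le1$, seven integrations by parts bound the transform of $\chi(v/\beta)e^{zv}$ by $C\beta(\beta|\theta|)^{-7}$. Convolving the two gives
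$$|Ee^{w\eta}|\le C(\beta/h)(\beta|\theta|)^{-7}\qquad\text{for }|\theta|\ge1/(2h).$$
This range contributes at most $C(h/\beta)^6=C\kappa$ to the integral in (8).

For the remaining range we use
$$|\varphi_t-\psi_t|\le Ce_t^4|\theta|(z+|\theta|)^3.$$
When $ze_t\le1$ and $|\theta|e_t\le1$, this follows by integrating $\tanh v-v=O(|v|^3)$ from $ze_t$ to $we_t$. When $|\theta|e_t>1$ it is trivial. In the last case, both $|\varphi_t-1|$ and $|\psi_t-1|$ are at most $Cz|\theta|e_t^2$, and $ze_t>1$.

The indices with $e_t^2\le2\kappa$ carry at least half of the variance. For these indices and $|\theta|\le1/(2h)$, we have $|\theta|e_t\le1$ and $ze_t\le\sqrt2$, so $|\varphi_t|,|\psi_t|\le e^{-\theta^2e_t^2/C}$. Telescoping the products yields
$$\Big|\prod\varphi_t-\prod\psi_t\Big|\le C\kappa|\theta|(z+|\theta|)^3e^{-\theta^2/C}.$$
Since $|Ee^{w\eta}|\le e$ and $|w|\ge z$, the right side of (8) is at most $Cz^2\kappa e^{-z^2/2}\le Cz^3\kappa\bar\Phi(z)$.

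Finally, $E\eta=0$ and $|\eta|\le1/z$, so Taylor's formula gives $|P(Z+\eta>z)-\bar\Phi(z)|\le Cz^2\kappa\bar\Phi(z)$. ∎

**Theorem A1.** *Let $\tau$ be the first $k$ with $|U_k|>x$, with $\tau=\infty$ if there is none. Put $\Delta=|U_\tau|-x$ and*
$$M=E\big[\Delta e^{-x^2/(8r_\tau)};\ \tau\le n\big].$$
*If $x$ exceeds an absolute constant, then*
$$P(\tau\le n)+M\le Q(x)-\kappa\bar\Phi(x).$$

**Proof.** Note that $\Delta\le1$. If $\kappa>x^{-3}$, then $J(x)\ge\sqrt x/C$ by (6). Doob's inequality bounds the left side by $4e^{-x^2/2-J(x)}\le\bar\Phi(x)$. This suffices, because $Q\ge2\bar\Phi$ and $\kappa\le1$. Assume from now on that $\kappa\le x^{-3}$.

We use the square wave of the reflection principle, $H(v)=1-\operatorname{sgn}\cos(\pi v/(2x))\ge0$. It satisfies
$$EH(U_n+\eta)=4\sum_{j\ge0}(-1)^jP\big(U_n+\eta>(2j+1)x\big).$$
By (6), $J(x)\ge x^{7/2}\kappa/C$. Lemma A2 therefore gives $P(U_n+\eta>x)\le(1-\kappa)\bar\Phi(x)$ for large $x$. For $z\ge3x$ we have
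$$|P(U_n+\eta>z)-\bar\Phi(z)|\le C\kappa e^{-z^2/4}.$$
If $z^3\kappa\le1$, this follows from Lemma A2 and (6). Otherwise both terms are at most $e^{-(z-1)^2/2}\le\kappa z^3e^{-(z-1)^2/2}$. Summing, we obtain
$$EH(U_n+\eta)\le Q(x)-2\kappa\bar\Phi(x).\tag{9}$$

Now condition on the walk up to $\tau=k$, and write $r=r_k$ and $\xi=U_n-U_k$. The function $H$ is even, $H(x+v)=1+\operatorname{sgn}\sin(\pi v/(2x))$, and $\xi+\eta$ is symmetric. Hence the conditional expectation of $H(U_n+\eta)$ is $1+L$, where
$$L=\sum_{j\in\mathbb Z}(-1)^jP(|\xi+\eta-2jx|<\Delta).$$
In view of (9), it is enough to prove
$$L\ge\Delta e^{-x^2/(8r)}-\kappa e^{-x^2}.\tag{10}$$

*Case $r\le\kappa^{1/4}$.* The negative terms require $|\xi|>x$, so $L\ge-2e^{-x^2/(2r)}$. Since $3\exp(-x^2\kappa^{-1/4}/8)\le\kappa e^{-x^2}$ for large $x$, (10) follows.

*Case $r>\kappa^{1/4}$.* Put $l=\sqrt{2\kappa/r}\ge h$. Both $l/\sqrt r\le\sqrt2\kappa^{1/4}$ and $l/\beta\le\sqrt2\kappa^{1/24}$ are small when $x$ is large. Call a step of $\xi$ small if $e_t\le l$. The other steps have total variance at most $\kappa/l^2=r/2$.

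By the Berry–Esseen theorem, a sum of small steps with variance at least $r/5$ gives every interval its Gaussian probability, up to an error $Cl/\sqrt r$. We use this to bound the density $f$ of $\xi+\eta$ from both sides.

For the upper bound, divide the steps of $\xi$ into two groups, each containing small steps of total variance at least $r/5$. Let $I$ be an interval of length $l$ at distance at least $a$ from zero. If $\xi\in I$, one group has a sum of modulus at least $a/2$. Given this sum, the other group must fall in a prescribed interval of length $l$. Thus
$$P(\xi\in I)\le Clr^{-1/2}e^{-a^2/(8r)}.$$
By (7), the suprema of $p$ over the intervals $[il,(i+1)l]$, $i\in\mathbb Z$, sum to at most $C/h$. It follows that $f(v)\le Cr^{-1}e^{-(|v|-2)^2/(8r)}$ for $|v|\ge2$. The terms of $L$ with $j\ne0$ therefore have total modulus at most $C\Delta r^{-1}e^{-x^2/(8r)}$.

For the lower bound, let $|v|\le\sqrt r$. With probability at least $1/2$, the steps that are not small have a sum of modulus at most $\sqrt r$. Applying Berry–Esseen to the small steps gives
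$$P(|\xi-v|\le Al)\ge l/\sqrt r$$
for a suitable absolute constant $A$, once $x$ is so large that $Al\le\min(\sqrt r,\beta/2)$. By (7), $f(v)\ge(h/l)^3/(C\sqrt r)\ge r/C$. The term $j=0$ is thus at least $r\min(\Delta,\sqrt r)/C\ge\Delta r^{3/2}/C$.

Since $r^{-5/2}e^{-x^2/(8r)}\to0$ uniformly in $0<r\le1$ as $x\to\infty$, these two bounds prove (10). ∎

### A1. Proof of Theorem 1

**Upper bound.** Take normalized errors and $c$ large. Put
$$\gamma=\sum_td_t^2g_{t-1},\qquad\rho_k=\sum_{t>k}d_t^2.$$
Reversing time leaves $\mathcal B_n$ unchanged and replaces $\gamma$ by $1-1/n-\gamma$. We may therefore assume that
$$g_k\rho_k\le\gamma\le1/2\qquad\text{for all }k.\tag{11}$$

We compare the statistic with a walk that gives slightly less weight to late observations. Define
$$a_t=(1+g_t/100)^{-1},\qquad\omega^2=\sum a_t^2d_t^2,\qquad e_t=a_td_t/\omega,\qquad x=c/\omega,$$
and use the notation of Theorem A1. Since $1.01^{-2}\le\omega^2\le1-\gamma/101$,
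$$c(1+\gamma/202)\le x\le1.01c,\qquad g_kr_k\le2\gamma.\tag{12}$$
Summation by parts gives $S_k-\omega U_k=\frac\omega{100n}\sum_{t=0}^{k-1}(U_k-U_t)$. Hence, on $\{\tau=\infty\}$,
$$|S_k-\omega U_k|\le0.02cg_k,\qquad|S_k|\le c(1+0.02g_k),\qquad|R_k|\le2.04c.\tag{13}$$

Let $F=\{\mathcal B_n>c,\ \tau=\infty\}$. On $F$, some $k$ satisfies (5). By (13), $(1-g_k)S_k^2\le c^2(1-0.95g_k)$ and $R_k^2\le5c^2$. So this $k$ satisfies
$$|R_k|>0.97c,\qquad|S_k|\ge c(1-5g_k).\tag{14}$$
We cover $F$ by three events, according to the position of such a $k$.

*Event $F_1$: $g_k>0.01$ and $\rho_k\le3/4$.* By (11), $\rho_k\le\rho:=\min(3/4,100\gamma)$. Hoeffding's inequality for the reversed walk gives
$$P(F_1)\le2e^{-0.47c^2/\rho}\le2e^{-0.6c^2}e^{-0.02c^2/\rho}\le C\gamma e^{-0.6c^2}.$$

*Event $F_2$: $g_k>0.01$ and $\rho_k>3/4$.* This requires $\gamma>3/400$ and $g_k<2/3$. If $|S_k|\ge|R_k|$, then $|S_k|+|R_k|>1.9c$. Otherwise (5) gives $c^2<\frac23(|S_k|+|R_k|)^2$. In both cases
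$$\max(|S_n|,|2S_k-S_n|)=|S_k|+|R_k|>1.2c.$$
As $|S_n|\le1.02c$, Lemma A1(ii) with $N=21$ yields
$$P(F_2)\le21P(|S_n|>1.1c)\le42e^{-0.6c^2}\le C\gamma e^{-0.6c^2}.$$

*Event $F_3$: $g_k\le0.01$.* Let $F_3^+$ be the event that such a $k$ has $S_k>0$, so that $P(F_3)\le2P(F_3^+)$. On $F_3^+$, (13) and (14) force $R_k<0$, and then
$$U_k\ge x(1-6g_k),\qquad U_n\le x/10.$$
The walk thus comes close to $x$ and falls back without crossing. Let $\nu$ be the first $k$ with $g_k\le0.01$ and $U_k\ge x(1-6g_k)$, with $\nu=\infty$ if there is none.

Put $G(v)=\operatorname{sgn}(v)(|v|-0.8x)_+$ and $G_k(v)=EG(v-\xi_k)$, where $\xi_k=U_n-U_k$. Each $G_k$ is odd and nondecreasing, and $G_k(x-U_k)$ is a martingale. For $0\le v\le x/10$,
$$G_k(v)=\tfrac12E[G(\xi_k+v)-G(\xi_k-v)]\le vP(|\xi_k|>0.7x)\le2ve^{-0.24x^2/r_k}.\tag{15}$$

On $\{\nu<\tau\}$, apply optional stopping between $\nu$ and $\min(\tau,n)$. The terminal value is $-G_\tau(\Delta)$ at an upper exit and is nonnegative otherwise. On $F_3^+$ it is at least $x/10$. Therefore
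$$\frac x{10}P(F_3^+)\le E[G_\nu(x-U_\nu);\nu<\tau]+E[G_\tau(\Delta);\tau\le n].$$
By (15), the last term is at most $2M$.

In the first term, $0\le x-U_\nu\le6xg_\nu$. We have $e^{-a/r}\le re^{-a}$ for $a\ge1$ and $0\le r\le1$. So (12) and (15) bound this term by
$$24x\gamma e^{-0.24x^2}P\big(\max_kU_k\ge0.94x\big)\le24x\gamma e^{-0.68x^2}.$$
For $x\ge40$ we get $P(F_3)\le M+C\gamma e^{-0.6c^2}$.

Adding the three bounds and applying Theorem A1,
$$P(\mathcal B_n>c)\le P(\tau\le n)+P(F)\le Q(x)-\kappa\bar\Phi(x)+C\gamma e^{-0.6c^2}.$$
The series for $Q$ gives $-Q'\ge\phi$ on $[1,\infty)$. By (12), $Q(c)-Q(x)\ge c\gamma\phi(1.01c)/202$. Hence, for large $c$,
$$P(\mathcal B_n>c)\le Q(c)-(\gamma+\kappa)e^{-0.52c^2}.$$

If $\gamma<1/(2\sqrt n)$, the at most $2\sqrt n$ indices with $t-1<\sqrt n$ carry at least half of $\sum d_t^2$. Then $\sum d_t^4\ge1/(8\sqrt n)$. Since $e_t\ge d_t/1.01$, we always have $\gamma+\kappa\ge1/(9\sqrt n)$. The upper bound in (1) follows.

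**Lower bound.** Here implied constants may depend on $c$, and we may take $n$ large. Let $u_t=\delta_t$ for $t\le m$ and $u_t=0$ afterwards. With $S^*=\max_{k\le m}|S_k|$,
$$\mathcal B_n\ge(1-m/n)S^*/\sqrt m.$$
Take $j=\lceil n^{1/4}\rceil$, and let $m$ be the largest integer with $(1-m/n)j/\sqrt m>c$. Then $m\asymp j^2\asymp\sqrt n$, $j/\sqrt m=c+O(n^{-1/2})$, and $P(\mathcal B_n>c)\ge P(S^*\ge j)$.

With $\theta_i=(2i+1)\pi/(2j)$, the classical eigenfunction expansions for the simple walk and for Brownian motion in an interval are
$$P(S^*<j)=\sum_{i=0}^{j-1}(-1)^i\frac{\cot(\theta_i/2)}j\cos^m\theta_i,\qquad1-Q\Big(\frac j{\sqrt m}\Big)=\sum_{i\ge0}(-1)^i\frac2{j\theta_i}e^{-m\theta_i^2/2}.$$
For $0<\theta\le\pi/2$ we have $\cot(\theta/2)=2/\theta+O(\theta)$ and
$$0\le e^{-m\theta^2/2}-\cos^m\theta\le Cm\theta^4e^{-(m-1)\theta^2/2}.$$
The terms with $\theta_i\le\pi/2$ therefore differ by $O(j^{-2})$ in total.

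Each remaining term of the first sum is $O(j^{-1}(\pi-\theta_i)e^{-m(\pi-\theta_i)^2/2})$, and these also total $O(j^{-2})$. The rest of the second sum is exponentially small. Thus $P(S^*\ge j)=Q(c)+O(n^{-1/2})$, which completes (1).

Finally, (2) follows from (1), the inequality $\alpha_n^G\le\alpha_n^S$ and Theorem 2(ii). ∎

### A2. Proof of Theorem 2

Rescale so that $\sum\sigma_t^2=1$, and write $S_k=W(s_k)$ with $s_k=\sum_{t\le k}\sigma_t^2$. Since $\operatorname{var}(V^2)=2\sum\sigma_t^4\to0$ and $ES_n^2/n=1/n$, we have $D\to1$ in probability. As $Q$ and $Q_0$ are continuous, it suffices to study $\max_k|X_k|$.

(i) The vector $(X_k)$ is the sum of $(W(s_k)-s_kW(1))$ and the independent vector $((s_k-g_k)W(1))$. By Anderson (1955), translating a centered Gaussian vector cannot increase the probability of a symmetric convex set. The mesh of $(s_k)$ tends to zero, so the lower bound follows.

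For the upper bound, fix $|z|\le c$ and put
$$p_z(v)=P\big(|S_k-v_kz|\le c\text{ for all }k<n\mid S_n=z\big).$$
This is the convolution of a Gaussian density with the indicator of a cube, evaluated at $zv$. By Prékopa (1973), it is log-concave in $v$. The vector $g=(g_k)$ is the average of the step vectors $v^{(j)}=(1_{\{k\ge j\}})_k$, $1\le j\le n$. Hence $p_z(g)\ge\min_jp_z(v^{(j)})$.

Let $q_s$ be the density at time $s$ of Brownian motion killed on leaving $[-c,c]$. Take $s\in(s_{j-1},s_j)$. The event defining $p_z(v^{(j)})$ holds if $|W|\le c$ on $[0,s]$ and $|W(1)-W|\le c$ on $[s,1]$. Reversing time on the second interval gives
$$\phi(z)\,p_z(v^{(j)})\ge(q_s*q_{1-s})(z).$$

On $[-c,c]$, $q_s$ equals $\tilde q_s(a)=\sum_{i\in\mathbb Z}(-1)^i\phi_s(a-2ic)$, where $\phi_s$ is the $N(0,s)$ density. Since $\tilde q_s(a+2c)=-\tilde q_s(a)$, we have $\tilde q_s\le q_s$ on $[-2c,2c]$. Therefore
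$$q_1(z)=\int_{\mathbb R}\phi_s(a)\tilde q_{1-s}(z-a)\,da=\int_{-c}^cq_s(a)\tilde q_{1-s}(z-a)\,da\le(q_s*q_{1-s})(z).$$
Thus $\phi(z)p_z(g)\ge q_1(z)$. Integrating over $|z|\le c$ gives $P(\max_k|X_k|\le c)\ge1-Q(c)$ for every $n$.

(ii) We have $\max_k|X_k|\ge\max_{k\le\lambda n}|S_k|-\lambda|S_n|$. The right side converges in law to
$$\sup_{s\le1/(1+\lambda-\lambda^2)}|W(s)|-\lambda|W(1)|.$$
This tends to $\sup_{s\le1}|W(s)|$ as $\lambda\downarrow0$. Part (i) supplies the matching upper bound. ∎

### A3. Proof of Theorem 3

Put $b_n^2=\sum\sigma_t^2$ and $a=\sup_s|\int_0^sf-s\int_0^1f|>0$. By Kolmogorov's inequality, the numerator of $\mathcal B_n$ is $n(a+o(1))+O_P(b_n)$. Also $D=O_P(\sqrt n+b_n)$. Hence $b_n=o(n)$ implies divergence.

Conversely, suppose that $b_n/n$ stays away from zero along a subsequence. The numerator is then $O_P(b_n)$. As $D^2$ is a sum of squares of Gaussian variables, $ED^4\le3(ED^2)^2$. Moreover $ED^2\ge(1-1/n)b_n^2\ge b_n^2/2$. The Paley–Zygmund inequality gives $P(D\ge b_n/2)\ge1/12$, so $\mathcal B_n$ does not diverge in probability. ∎

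### A4. Proof of Theorem 4

By Lemma A1(i), we may assume that $\lambda=c^2/n<1/4$. Averaging Lemma A1(iii) over $(|u_t|)$ gives
$$P(\mathcal B_n>c)\le2P(|S_n|>cV)+24P\big(|S_n|>1.9c\sqrt{1-\lambda}\,V\big).\tag{16}$$
Bentkus and Dzindzalieta (2015) prove $P(S_n\ge a)\le3.18\bar\Phi(a)$ for normalized errors and all $a$. Since $1.9\sqrt{3/4}>1.64$, this gives (4).

Under (G) and for $a\ge\sqrt3$, the probability $P(|S_n|>aV)$ is largest for equal variances and is at most $2\bar\Phi(a)$. This is the theorem of Bakirov and Székely (2006); see Székely (2006, Theorem 3.1 and Corollaries 1 and 2). It remains to bound the last probability in (16) by $2\bar\Phi(1.9c)$ when the variances are equal.

In that case $S_n/(\sqrt nV)$ is a coordinate of a uniform point on the unit sphere. So $S_n/V$ has the law of $\sqrt T\cos\Theta$, where $\Theta$ is an independent uniform angle and $P(T>m)=(1-m/n)_+^{(n-2)/2}$. A standard normal variable has the same representation with tail $e^{-m/2}$.

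It therefore suffices to show $(1-p)^{(n-2)/2}\le e^{-m/2}$ whenever $m\ge(1.9c)^2$ and $p=(1-\lambda)m/n<1$. This is equivalent to
$$\frac p{-\log(1-p)}\le(1-2/n)(1-\lambda).\tag{17}$$
The power series $(1-p/2-p^2/12)\sum_{i\ge0}p^i/(i+1)$ has constant term 1 and nonnegative coefficients. Hence the left side of (17) is at most $1-p/2-p^2/12$. Since $p\ge3.6\lambda(1-\lambda)$ and $\lambda<1/4$,
$$1-\frac p2-\frac{p^2}{12}\le1-1.8\lambda+1.2\lambda^2\le\Big(1-\frac{2\lambda}3\Big)(1-\lambda).$$
Finally, $c^2\ge3$ gives $2/n\le2\lambda/3$. This proves (17), and hence (3). ∎
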